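\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{examp}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\lam}{\lambda}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\range}{\operatorname{range}}

\begin{document}
\title{Bounded Homotopy Paths for All Feasible Linear Complementarity Problems and All Solvable Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dutta, Das and Jana proposed a homotopy for strictly feasible linear complementarity problems, based on the Karush-Kuhn-Tucker (KKT) conditions of the associated quadratic program. We extend it to arbitrary nonconvex quadratic programs and infeasible starting points. If the optimal value is finite, the whole zero set of the homotopy is bounded, multipliers included, and every starting point is joined to a KKT point by a path of finite length. No interior point, coercivity or second order condition is needed. In general, a path that diverges yields a certificate that no optimal solution exists. For almost every starting point a convergent path is analytic at its end in the square root of the homotopy parameter $\lam$. This gives the sharp error bound $O(\sqrt\lam)$ in every dimension, whereas exceptional starting points can have error of order $\lam^{1/(n+2)}$. Among semimonotone matrices and $\mathbf S$-matrices, the method solves all feasible complementarity problems from all starting points exactly when the matrix is row sufficient. This corrects earlier statements on $\mathbf P_0$-matrices and nondegenerate matrices.

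\medskip
\noindent{\bf Keywords:} Linear complementarity problem, nonconvex quadratic program, homotopy method, infeasible interior point path, row sufficient matrix.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 90C20, 90C51, 65H20.
\end{abstract}

\section{Introduction}
Homotopy methods, developed by Eaves and Saigal \cite{ES} and by Chow, Mallet-Paret and Yorke \cite{CMY} among others, deform an easy system of equations into a given one and follow a curve of solutions. Sard's theorem usually provides the curve. The harder task is to show that it does not escape to infinity. Feng, Lin and Yu \cite{FLY} did this for a combined homotopy interior point method on certain bounded feasible sets. Xu, Yu and Feng \cite{XYF} treated unbounded convex sets, using an interior starting point and additional conditions at infinity.

For the linear complementarity problem LCP$(q,A)$, boundedness is usually derived from the class of the matrix $A$; see \cite{KMNY}. Zhao and Li \cite{ZL} constructed a trajectory that needs no strictly feasible point and that, for $\mathbf P_*$ problems, is bounded exactly when a solution exists. The $\mathbf P_*$-matrices are the sufficient matrices \cite{V}. For this class Stoer and Wechs \cite{SW} proved that infeasible interior point paths are analytic at their limit in the square root of the parameter. Less is known for nonconvex problems. Ye \cite{Ye93} computes approximate KKT points for a general LCP by potential reduction. Haeser, Hinder and Ye \cite{HHY} bound the multipliers of infeasible interior point sequences, assuming primal convergence and, in the nonconvex case, a sufficient condition for local optimality. Basu and Mohammad-Nezhad \cite{BM} show that a bounded central path of a polynomial program has a H\"older rate and becomes analytic after a power substitution. Their bounds on the exponents depend on the size of the problem.

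Dutta, Das and Jana \cite{DDJ} applied a combined homotopy to the minimization of $x^t(Ax+q)$ over the feasible set of LCP$(q,A)$. Their Theorems 3.4 and 3.5 state that, for any matrix, the smooth path from a strictly feasible point is bounded and its limit points are KKT points. The proof excludes divergence at positive values of the parameter $\lam$. It does not exclude divergence as $\lam\to0$, where the recession argument gives only $\xi^tA\xi=0$ and no contradiction. Their Theorems 3.7 and 3.9 state that the limit solves the LCP if $A$ is a $\mathbf P_0$-matrix or is nondegenerate. Both statements fail, as Example \ref{exfalse} shows.

In this paper we settle the case $\lam\to0$ and strengthen the convergence theorem of \cite{DDJ} in three ways.
\begin{enumerate}
\item The whole zero set is bounded for every quadratic program with finite optimal value and every starting point, without strict feasibility. For arbitrary data, a path either has finite length and converges to one KKT point, or yields a certificate that there is no optimal solution (Theorems \ref{bounded} and \ref{main}).
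\item For almost every starting point a convergent path is analytic in $\sqrt\lam$ at $\lam=0$ (Theorem \ref{analytic}). Thus the behaviour found in \cite{SW} for sufficient matrices holds for this homotopy with no condition on the matrix. The exponent $1/2$ is sharp, and ``almost every'' cannot be replaced by ``every'' (Examples \ref{exhalf} and \ref{exslow}).
\item Within a class containing all $\mathbf P_0$-matrices, copositive matrices and $\mathbf Q$-matrices, row sufficiency is necessary and sufficient for the method to solve the LCP. Without it, the method fails for some $q$ on an open set of starting points (Theorem \ref{class}).
\end{enumerate}

Section 2 contains notation and known results. In Section 3 we define the homotopy, prove the theorems and give a stopping rule. Section 4 contains examples, and Section 5 concludes.

\section{Preliminaries}
We write $x^t$ for the transpose of $x$, $\|x\|$ for its Euclidean norm, $e$ for the vector of ones and $I_n$ for the identity matrix. For an index set $I$, the complement is $I^c$, and $B_I$ consists of the rows of $B$ indexed by $I$. Let $Q\in R^{n\times n}$ be symmetric and $B\in R^{m\times n}$. We consider the quadratic program
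\begin{equation}\label{qp}
\text{minimize } f(x)=\tfrac12x^tQx+c^tx\quad\text{over}\quad \PP=\{x\in R^n:Bx+b\ge0\}.
\end{equation}
It has \emph{finite optimal value} if $\PP\ne\emptyset$ and $f$ is bounded below on $\PP$. A point $x$ is \emph{strictly feasible} if $Bx+b>0$. A \emph{KKT point} is a pair $y=(x,z)$ with $x\in\PP$, $z\ge0$, $Qx+c=B^tz$ and $z^t(Bx+b)=0$. It is \emph{strictly complementary} if $z+Bx+b>0$. The set of KKT points is the union of the polyhedra
\[
K(I,J)=\{(x,z):Qx+c=B^tz,\ Bx+b\ge0,\ z\ge0,\ (Bx+b)_I=0,\ z_J=0\},
\]
where we always require $I\cup J=\{1,\dots,m\}$.

Given $A\in R^{n\times n}$ and $q\in R^n$, the problem LCP$(q,A)$ asks for $x\ge0$ with $w=Ax+q\ge0$ and $x^tw=0$. Its associated program is \eqref{qp} with
\begin{equation}\label{data}
Q=A+A^t,\qquad c=q,\qquad B=\begin{bmatrix}I_n\\A\end{bmatrix},\qquad b=\begin{bmatrix}0\\q\end{bmatrix},\qquad z=\begin{bmatrix}z_1\\z_2\end{bmatrix}.
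\end{equation}
Here $f(x)=x^tw\ge0$ on $\PP$, and the solutions are the zeros of $f$ in $\PP$. We call $q$ feasible, or strictly feasible, if this program has a feasible, or strictly feasible, point. The matrix $A$ is
\begin{itemize}
\item[--] a $\mathbf P_0$\emph{-matrix} if its principal minors are nonnegative, and \emph{nondegenerate} if they are nonzero;
\item[--] \emph{row sufficient} if $v_i(A^tv)_i\le0$ for all $i$ implies $v_i(A^tv)_i=0$ for all $i$, and \emph{sufficient} if both $A$ and $A^t$ are row sufficient;
\item[--] \emph{semimonotone} if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$;
\item[--] an $\mathbf S$\emph{-matrix} if $Ax>0$ for some $x>0$;
\item[--] a $\mathbf Q$\emph{-matrix} if LCP$(q,A)$ is solvable for every $q$.
\end{itemize}
Copositive matrices and $\mathbf P_0$-matrices are semimonotone, and $\mathbf Q$-matrices are $\mathbf S$-matrices \cite{CPS}.

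If the principal submatrix $A_{\alpha\alpha}$ is nonsingular, exchanging $x_\alpha$ with $w_\alpha$ turns $w=Ax+q$ into $\tilde w=M\tilde x+\tilde q$. The matrix $M$ is the \emph{principal pivot transform} (PPT) of $A$ on $\alpha$. We allow $\alpha=\emptyset$. The map $q\mapsto\tilde q$ is bijective. The map $x\mapsto\tilde x$ is an affine bijection that preserves feasibility, strict feasibility and $x^tw$.

We use Sard's theorem, the homotopy invariance of the Brouwer degree, and the following results.

\begin{lemma}[\cite{Hof} and Farkas' lemma]\label{hof}
Let $C$ be a matrix and $X_g=\{v:Cv\le g\}$.
\begin{enumerate}
\item[(i)] There is a constant $h$, depending only on $C$, such that $\operatorname{dist}(v,X_g)\le h\|(Cv-g)_+\|$ for all $v$ whenever $X_g\ne\emptyset$.
\item[(ii)] If $(Cv^k-g)_+\to0$ for some sequence $v^k$, bounded or not, then $X_g\ne\emptyset$.
\end{enumerate}
\end{lemma}
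We call $\|(Cv-g)_+\|$ the \emph{residual} of $v$, and treat an equation as two inequalities.

\begin{lemma}[{\cite[Chapter 2]{BCR}}]\label{sa}
A semialgebraic set has finitely many connected components. Each is semialgebraic, and any two of its points are joined in it by a continuous semialgebraic path. Every point in the closure of a semialgebraic set is the limit of such a path in the set. A continuous semialgebraic function on an interval is monotone on each of finitely many subintervals that cover it.
\end{lemma}

\begin{lemma}[\cite{CPS}]\label{ppt}
Let $M$ be the PPT of $A$ on $\alpha$.
\begin{enumerate}
\item[(i)] Every PPT of $M$ is a PPT of $A$. Moreover $\det M_{\beta\beta}=\det A_{\gamma\gamma}/\det A_{\alpha\alpha}$, where $\gamma$ is the symmetric difference of $\alpha$ and $\beta$, and the empty minor is $1$.
\item[(ii)] The PPT of $A^t$ on $\alpha$ is $DM^tD$, where $D$ is diagonal with diagonal entries $\pm1$.
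\item[(iii)] If $A$ is a $\mathbf P_0$-matrix, no vector $v$ satisfies $v_i(Av)_i<0$ for all $i$.
\item[(iv)] Transposes and principal submatrices of semimonotone matrices are semimonotone.
\end{enumerate}
\end{lemma}

\section{Main results}
We begin with two existing homotopies. Those reviewed in \cite[(3.1), (3.3)]{DDJ} act directly on the complementarity conditions and have the form
\begin{equation}\label{direct}
(1-\lam)(Ax+q-w)+\lam(x-x^0)=0,\qquad x_iw_i=\lam a_i,\qquad x,w>0,
\end{equation}
with $a>0$. They can diverge on solvable problems (Example \ref{exdiv}). The homotopy of Dutta, Das and Jana \cite[(3.5)]{DDJ} acts on the KKT conditions for the data \eqref{data}. We write it for the general program \eqref{qp} and shift the constraints, as is usual for infeasible interior point paths \cite{MTY,SW}.

Fix $r\in R^m$ and put $s=Bx+b+\lam r$. The set of starting points is
\[
\FF_r=\{y^0=(x^0,z^0):s^0:=Bx^0+b+r>0,\ z^0>0\}.
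\]
Any $x^0$ is allowed if $r$ is a large multiple of $e$. Define the \emph{weights} $a_i=s^0_iz^0_i$, let $Z=\operatorname{diag}(z)$, and put
\begin{equation}\label{hom}
H(y,\lam)=\begin{bmatrix}(1-\lam)(Qx+c-B^tz)+\lam(x-x^0)\\ Z(Bx+b+\lam r)-\lam a\end{bmatrix}.
\end{equation}
For $r=0$ and the data \eqref{data}, this is exactly the function of \cite{DDJ}. Let
\[
\Omega=\{(y,\lam):s>0,\ z>0,\ 0<\lam\le1\},\qquad \Sigma=\{(y,\lam)\in\Omega:H(y,\lam)=0\}.
\]
For $\lam<1$ and $\mu=\lam/(1-\lam)$, the equations of $\Sigma$ are
\begin{equation}\label{eqs}
Qx+c+\mu(x-x^0)=B^tz,\qquad s_iz_i=\lam a_i\quad(1\le i\le m).
\end{equation}
The set $\Sigma$ is semialgebraic and closed in $R^{n+m}\times(0,1]$. Its only point with $\lam=1$ is $(y^0,1)$. If $(\bar y,0)$ is in its closure, then $\bar y$ is a KKT point.

A \emph{homotopy path} is a continuous semialgebraic map $[0,1)\to\Sigma$ that starts at $(y^0,1)$ and eventually leaves every compact subset of $\Sigma$. The parameter $\lam$ need not be monotone along it. Existence follows from standard arguments; compare \cite{CMY}.

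\begin{theorem}\label{exist}
A homotopy path exists for every $y^0\in\FF_r$. For almost every $y^0\in\FF_r$, the component $\Gamma$ of $\Sigma$ containing $(y^0,1)$ is a smooth curve diffeomorphic to $[0,1)$, and it is the image of every homotopy path.
\end{theorem}
\begin{proof}
We have $\det\partial_yH(y^0,1)=\prod_is^0_i>0$. Suppose that $\Gamma$ is compact. Since $\Sigma$ has finitely many components, $\Gamma$ has a relatively open neighbourhood $U$ whose closure is a compact subset of $\Omega$ meeting $\Sigma$ only in $\Gamma$. The degree of $H(\cdot,\lam)$ at $0$ on the slice $\{y:(y,\lam)\in U\}$ is then independent of $\lam$. But it is $1$ for $\lam=1$, and the slice is empty for small $\lam$. This is a contradiction.

Hence $\Gamma$ is unbounded or has a limit point with $\lam=0$. Lemma \ref{sa} gives a homotopy path. In the unbounded case we apply the lemma after the homeomorphism $v\mapsto v/(1+\|v\|)$.

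Next, $H=\lam\,(\Psi-(x^0,a))$, where
\[
\Psi(y,\lam)=\big(x+(\lam^{-1}-1)(Qx+c-B^tz),\ \lam^{-1}Zs\big)
\]
does not depend on $y^0$. The map $y^0\mapsto(x^0,a)$ is a diffeomorphism of $\FF_r$ onto an open set. By Sard's theorem, $(x^0,a)$ is a regular value of $\Psi$ for almost every $y^0$. Then $\Gamma$ is a connected one-dimensional manifold whose only boundary point is $(y^0,1)$, and the second assertion follows.
\end{proof}

We turn to boundedness. We shall project a point of $\Sigma$ onto a polyhedron of KKT points, an idea from the error bound analysis of Luo and Tseng \cite{LT}. They combine it with the decrease of $f$ along an iteration, which is not available on $\Sigma$. We use instead the identity \eqref{key}, in which the indefinite matrix $Q$ does not appear. The last assertion of the lemma is known \cite{LT}.

\begin{lemma}\label{identity}
Let $y'=(x',z')$ and $y^*=(x^*,z^*)$ belong to the same $K(I,J)$, and put $s'=Bx'+b$, $s^*=Bx^*+b$. Every $(y,\lam)\in\Sigma$ with $\lam<1$ satisfies
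\begin{equation}\label{key}
\mu(x'-x^*)^t(x-x^0)=(s'-s^*)^tz-(z'-z^*)^ts+\lam r^t(z'-z^*).
\end{equation}
Also $f(x')=f(x^*)$, so $f$ takes finitely many values at KKT points.
\end{lemma}
\begin{proof}
Put $u=x'-x^*$ and $v=z'-z^*$. Then $Qu=B^tv$ and $Bu=s'-s^*$. Each of $s',s^*$ is orthogonal to each of $z',z^*$. Multiplying $Q(x-x^*)+\mu(x-x^0)=B^t(z-z^*)$ by $u^t$ gives
\[
v^t(s-\lam r-s^*)+\mu u^t(x-x^0)=(s'-s^*)^t(z-z^*).
\]
By orthogonality this is \eqref{key}. Finally, $f(x')-f(x^*)=\frac12(Bu)^t(z'+z^*)=0$.
\end{proof}

\begin{lemma}\label{core}
Let $(y^k,\lam_k)\in\Sigma$ satisfy $\lam_k\to0$ and $\lam_kx^k\to0$. Then $y^k$ is bounded.
\end{lemma}
\begin{proof}
Suppose not. We pass to a subsequence with $\|y^k\|\to\infty$ and omit the index $k$. We may assume that $I=\{i:s_i\le z_i\}$ is constant, and that each $z_i$ either tends to $0$ or stays above a positive constant. Let $N$ be the set of indices of the second kind, and let $J=I^c$. By \eqref{eqs},
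\begin{equation}\label{split}
s_I=O(\sqrt\lam),\qquad z_J=O(\sqrt\lam).
\end{equation}
In particular $N\subseteq I$. Put $\omega=1+\|x\|$ and $\epsilon=\sqrt\lam+\lam\|x\|$. Since $\lam x\to0$,
\begin{equation}\label{eps}
\epsilon\to0,\qquad \epsilon^2=O(\lam\omega),\qquad \epsilon\sqrt\lam=O(\lam\omega).
\end{equation}

The residual of $y$ in the system defining $K(I,N^c)$ tends to $0$. By Lemma \ref{hof}(ii) we can fix a point
\[
y^*\in K(I,N^c)\subseteq K(I,J),
\]
independent of $k$. The residual of $y$ for $K(I,J)$ is $O(\epsilon)$. So Lemma \ref{hof}(i) gives $y'\in K(I,J)$, depending on $k$, with $\|y-y'\|=O(\epsilon)$. With $s'=Bx'+b$ we also have $\|s-s'\|=O(\epsilon)$.

\medskip
\noindent\textbf{Step 1: $\|z\|=O(\omega)$.} The system $B^t\hat z=Qx'+c$, $\hat z\ge0$, $\hat z_J=0$ is solved by $z'$. By Lemma \ref{hof}(i), applied at the origin, it has a solution with $\|\hat z\|=O(\omega)$. Note that $\hat z^ts'=0$. Put $h=(1-\lam)(x-x')+\lam(x-x^0)$. Then
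\[
\|h\|=O(\epsilon),\qquad Bh=s-(1-\lam)s'-\lam s^0.
\]
By \eqref{eqs}, $B^t(z-\hat z)=Q(x-x')+\mu(x-x^0)=O(\epsilon)$. Hence $|(z-\hat z)^tBh|=O(\epsilon^2)$. On the other hand,
\[
(z-\hat z)^tBh=\lam e^ta-(1-\lam)z^ts'-\lam z^ts^0-\hat z^ts+\lam\hat z^ts^0
\le\lam\,(e^ta-z^ts^0+\hat z^ts^0).
\]
Therefore $z^ts^0\le e^ta+\hat z^ts^0+O(\epsilon^2/\lam)=O(\omega)$. Since $s^0>0$ and $z>0$, we get $\|z\|=O(\omega)$. Consequently $\|z'\|=O(\omega)$ too.

\medskip
\noindent\textbf{Step 2: $x$ is bounded.} Dropping two nonpositive terms in \eqref{key} gives
\[
\mu(x'-x^*)^t(x-x^0)\le z^ts'+s^tz^*+\lam r^t(z'-z^*).
\]
The last term is $O(\lam\omega)$ by Step 1. By \eqref{split} and \eqref{eps},
\[
z^ts'=\sum_{j\in J}z_j\big(s_j+O(\epsilon)\big)=O(\lam+\epsilon\sqrt\lam)=O(\lam\omega).
\]
Since $z^*$ vanishes outside $N$,
\[
s^tz^*=\lam\sum_{i\in N}a_iz_i^*/z_i=O(\lam).
\]
As $\mu\ge\lam$, it follows that $(x'-x^*)^t(x-x^0)\le O(\omega)$. Since $x'-x\to0$ and $x^*$ is fixed, this says $\|x\|^2=O(1+\|x\|)$. So $x$ is bounded, and $z$ is bounded by Step 1. This contradicts $\|y\|\to\infty$.
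\end{proof}

\begin{theorem}\label{bounded}
Let $r\in R^m$ and $y^0\in\FF_r$ be arbitrary. Every sequence $(y^k,\lam_k)\in\Sigma$ with $\|y^k\|\to\infty$ has a subsequence of one of the following types.
\begin{enumerate}
\item[(a)] The sequence $x^k$ is bounded and $z^k/\|z^k\|\to\zeta$, where $\zeta\ge0$, $B^t\zeta=0$ and $b^t\zeta<0$.
\item[(b)] We have $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, where $Bd\ge0$. Either $d^tQd<0$, or $d^tQd=0$ and $d^t(Q\hat x+c)<0$ for some $\hat x\in\PP$.
\end{enumerate}
In particular, if \eqref{qp} has finite optimal value, then $\Sigma$ is bounded.
\end{theorem}
\begin{proof}
We omit the index $k$. Passing to a subsequence, we may assume that $\lam\to\bar\lam$, that $I=\{i:s_i\le z_i\}$ is constant, and that $x$ is bounded or $\|x\|\to\infty$. Then \eqref{split} holds with $J=I^c$.

\medskip
\noindent\textbf{Case 1: $\bar\lam=1$.} Eventually $Bx^0+b+\lam r>0$, so $z^tB(x-x^0)\le z^ts=\lam e^ta$. Multiplying the first block of \eqref{hom} by $(x-x^0)^t$ gives
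\[
\lam\|x-x^0\|^2\le(1-\lam)\big[\lam e^ta-(x-x^0)^t(Qx+c)\big]\le(1-\lam)\,O(1+\|x-x^0\|^2).
\]
Thus $x\to x^0$, $s\to s^0$ and $z\to z^0$. So this case cannot occur.

\medskip
\noindent\textbf{Case 2: $\bar\lam<1$ and $x$ is bounded.} Lemma \ref{core} gives $\bar\lam>0$. We may assume $z/\|z\|\to\zeta\ge0$. Dividing \eqref{eqs} by $\|z\|$ gives $B^t\zeta=0$ and then $(b+\bar\lam r)^t\zeta=0$. Since $r=s^0-Bx^0-b$, we obtain $(1-\bar\lam)b^t\zeta=-\bar\lam\zeta^ts^0<0$. This is (a).

\medskip
\noindent\textbf{Case 3: $\bar\lam<1$ and $\|x\|\to\infty$.} We may assume $x/\|x\|\to d$. Then $Bd\ge0$ and $B_Id=0$. Put $\bar\mu=\bar\lam/(1-\bar\lam)$. By \eqref{eqs}, $B_I^tz_I/\|x\|\to Qd+\bar\mu d$. The range of $B_I^t$ is closed, so $Qd+\bar\mu d=B_I^t\eta$ for some $\eta$. Hence $d^tQd=-\bar\mu$, which gives (b) if $\bar\lam>0$.

Let $\bar\lam=0$. Then $Qd=B_I^t\eta$, and multiplying the first equation of \eqref{eqs} by $d^t$ gives
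\[
\eta^tB_Ix+c^td+\mu d^t(x-x^0)=(B_Jd)^tz_J.
\]
Here $B_Ix\to-b_I$, $z_J\to0$ and $d^tx/\|x\|\to1$. Therefore $\mu\|x\|\to\gamma:=\eta^tb_I-c^td$. Lemma \ref{core} excludes $\gamma=0$, so $\gamma>0$. By Lemma \ref{hof}(ii) there is $\hat x\in\PP$ with $B_I\hat x=-b_I$. For this point $d^t(Q\hat x+c)=-\gamma<0$. This is (b).

\medskip
In case (a) the set $\PP$ is empty. In case (b) it is empty or contains a ray on which $f\to-\infty$. This proves the last assertion.
\end{proof}

We can now prove the convergence theorem. The use of semialgebraicity to pass from boundedness to convergence goes back to \cite{KMNY}.

\begin{theorem}\label{main}
Let the program \eqref{qp}, the shift $r$ and the point $y^0\in\FF_r$ be arbitrary. Every homotopy path has exactly one of the following properties.
\begin{enumerate}
\item[(i)] It has finite length and converges to $(\bar y,0)$, where $\bar y$ is a KKT point.
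\item[(ii)] It tends to infinity, and either $z/\|z\|$ converges to a vector $\zeta$ as in Theorem \ref{bounded}(a), or $x/\|x\|$ converges to a vector $d$ as in Theorem \ref{bounded}(b).
\end{enumerate}
If the optimal value is finite, then (i) holds. For the data \eqref{data} with any matrix $A$, (i) holds if $q$ is feasible. If $q$ is infeasible, then $z/\|z\|\to(\zeta_1,\zeta_2)$ with $\zeta_2\ge0$, $A^t\zeta_2\le0$ and $q^t\zeta_2<0$.
\end{theorem}
\begin{proof}
By Lemma \ref{sa}, each coordinate of the path is piecewise monotone with finitely many pieces. A bounded path therefore has finite length and a limit. This limit is not in $\Sigma$, so it has $\lam=0$, and (i) holds. On an unbounded path $\|y\|\to\infty$, and either $x$ is bounded or $\|x\|\to\infty$. The corresponding normalized vector is bounded and semialgebraic, so it converges. Theorem \ref{bounded} gives (ii), and excludes (ii) if the optimal value is finite.

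For the data \eqref{data} we have $f\ge0$ on $\PP$, and $Bd\ge0$ implies $d^tQd=2d^tAd\ge0$. So type (b) never occurs. If $q$ is infeasible there is no KKT point, and only type (a) remains.
\end{proof}

Next we find the rate of convergence. Call the weights \emph{nonresonant} if $\sum_{i\in U}a_i\ne\sum_{i\in V}a_i$ whenever $U$ and $V$ are disjoint and not both empty. This excludes finitely many hyperplanes.

\begin{theorem}\label{orders}
Let the weights be nonresonant, and let $(y^k,\lam_k)\in\Sigma$ converge to $(\bar y,0)$. Put $\bar s=B\bar x+b$. If $\bar s_i=\bar z_i=0$, then $s_i^k/\sqrt{\lam_k}$ and $z_i^k/\sqrt{\lam_k}$ stay between two positive constants.
\end{theorem}
\begin{proof}
Consider any subsequence on which every ratio $s_i/\sqrt\lam$ has a limit $\ell_i\in[0,\infty]$. Let $I=\{i:\ell_i<\infty\}$, $J=\{i:\ell_i>0\}$ and $T=\{i:\bar s_i=\bar z_i=0\}$. Since $s_iz_i=\lam a_i$, it suffices to show that the disjoint sets $U=T\setminus I$ and $V=T\setminus J$ are empty.

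We have $s_I=O(\sqrt\lam)$ and $z_J=O(\sqrt\lam)$. Hence $\bar y\in K(I,J)$, and Lemma \ref{hof}(i) gives $y'\in K(I,J)$ with $\|y-y'\|=O(\sqrt\lam)$. Apply \eqref{key} with $y^*=\bar y$ and divide by $\lam$:
\[
\sum_{i\notin I}a_i\frac{s_i'-\bar s_i}{s_i}-\sum_{i\notin J}a_i\frac{z_i'-\bar z_i}{z_i}
=\frac{(x'-\bar x)^t(x-x^0)}{1-\lam}-r^t(z'-\bar z).
\]
The right side tends to $0$. Let $i\notin I$, so that $\bar z_i=0$. If $\bar s_i>0$, the quotient in the first sum tends to $0$. Otherwise $i\in U$, and the quotient tends to $1$, because $s_i'-s_i=O(\sqrt\lam)=o(s_i)$. So the first sum tends to $\sum_{i\in U}a_i$. In the same way the second tends to $\sum_{i\in V}a_i$. Nonresonance gives $U=V=\emptyset$.
\end{proof}

These orders suggest rescaling the variables by powers of $\sqrt\lam$, as in \cite{SW}. Without sufficiency the rescaled system may be singular at $\lam=0$. We show that this happens only for a null set of starting points. The data $Q,c,B,b$ and $r$ are not perturbed.

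\begin{theorem}\label{analytic}
Fix any program \eqref{qp} and any $r$. For almost every $y^0\in\FF_r$ the following holds. If a homotopy path converges to $(\bar y,0)$, then its final part lies on a graph
\[
y=\varphi(\sqrt\lam),\qquad 0<\lam<\lam_*,
\]
where $\varphi$ is real analytic in a neighbourhood of $0$. If $\bar y$ is strictly complementary, then $y$ is analytic in $\lam$ at $0$ and $\|y-\bar y\|=O(\lam)$. Otherwise $\|y-\bar y\|/\sqrt\lam$ has a finite positive limit. If the optimal value is finite, then for small $\lam_*$ the whole set $\Sigma\cap\{\lam<\lam_*\}$ is a finite disjoint union of such graphs.
\end{theorem}
\begin{proof}
\textbf{Step 1: rescaling.} Put $\lam=\tau^2$ and $p=\mu(x-x^0)$, and regard $p$ and $s$ as additional unknowns. For $\kappa\in\{0,1,2\}^m$ substitute
\[
p=\tau^2\tilde p,\qquad s_i=\tau^{\kappa_i}\tilde s_i,\qquad z_i=\tau^{2-\kappa_i}\tilde z_i,\qquad \xi=(x,\tilde p,\tilde s,\tilde z)\in R^{2(n+m)}.
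\]
The linear equations $Qx-B^tz+p=-c$ and $s-Bx=b+\lam r$ become
\[
(L_0+\tau L_1+\tau^2L_2)\xi=\beta+\tau^2\rho,\qquad \beta=(-c,b),\quad\rho=(0,r).
\]
The matrices $L_0,L_1,L_2$ act on disjoint groups of coordinates of $\xi$. Their ranges together span $R^{n+m}$, because of the columns belonging to $\tilde p$ and $\tilde s$. Call $\kappa$ \emph{admissible} if $\beta\in\range L_0$.

Take the orthogonal decomposition $R^{n+m}=V_0\oplus V_1\oplus V_2$ with
\[
V_0=\range L_0,\qquad V_0\oplus V_1=\range L_0+\range L_1,
\]
and let $\Pi_j$ be the projection onto $V_j$. Then $\Pi_jL_i=0$ for $i<j$, and $\Pi_jL_j$ maps onto $V_j$. For admissible $\kappa$, the map
\[
G(\xi,\tau)=(\Pi_0+\tau^{-1}\Pi_1+\tau^{-2}\Pi_2)\big[(L_0+\tau L_1+\tau^2L_2)\xi-\beta-\tau^2\rho\big]
\]
is therefore a polynomial, and
\[
G(\xi,0)=(\Pi_0L_0+\Pi_1L_1+\Pi_2L_2)\xi-\beta-\Pi_2\rho.
\]
This affine map is onto, since the $L_j$ act on disjoint groups of coordinates. Its zero set $E_\kappa$ is an affine space of dimension $n+m$ that does not depend on $y^0$. Define
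\[
\Phi(\xi,\tau)=\big(x-(1-\tau^2)\tilde p,\ \tilde s_1\tilde z_1,\dots,\tilde s_m\tilde z_m\big).
\]
For $0<\tau<1$, the system \eqref{eqs} is equivalent to
\begin{equation}\label{scaled}
G(\xi,\tau)=0,\qquad\Phi(\xi,\tau)=(x^0,a).
\end{equation}

\noindent\textbf{Step 2: analytic branches.} By Sard's theorem, for almost every $y^0$ the weights are nonresonant and $(x^0,a)$ is a regular value of $\Phi(\cdot,0):E_\kappa\to R^{n+m}$ for every admissible $\kappa$. Fix such a $y^0$. At each solution of \eqref{scaled} with $\tau=0$, the Jacobian with respect to $\xi$ is then nonsingular. These solutions form a discrete semialgebraic set, so there are finitely many.

By the analytic implicit function theorem, each of them with $\tilde s,\tilde z>0$ extends to a locally unique analytic solution $\xi(\tau)$. Undoing the substitution gives an analytic function $\varphi(\tau)=(x(\tau),z(\tau))$ with $(\varphi(\tau),\tau^2)\in\Sigma$ for small $\tau>0$. We obtain finitely many such germs in all. Distinct analytic germs have disjoint graphs for small $\tau>0$.

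\medskip
\noindent\textbf{Step 3: there are no other branches.} We claim that in any bounded subset of $\Sigma$, all points with sufficiently small $\lam$ lie on these graphs. Otherwise some sequence in $\Sigma$ avoids them and converges to a point $(\bar y,0)$. Put $\kappa_i=0$ if $\bar s_i>0$, $\kappa_i=2$ if $\bar z_i>0$, and $\kappa_i=1$ otherwise. The KKT conditions give $L_0(\bar x,0,\bar s,\bar z)=\beta$, so $\kappa$ is admissible.

The rescaled points $\xi^k$ are bounded. Indeed, $\tilde p=(x-x^0)/(1-\lam)$ is bounded, and Theorem \ref{orders} covers the indices with $\kappa_i=1$. For any other index, one of $\tilde s_i,\tilde z_i$ has a positive limit and their product is $a_i$. So a subsequence of $\xi^k$ converges to a solution of \eqref{scaled} with $\tau=0$ and $\tilde s,\tilde z>0$. By local uniqueness this subsequence eventually lies on one of the graphs. This contradiction proves the claim.

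The final part of a convergent path is bounded and connected, so it lies on a single graph. If the optimal value is finite, the claim applies to all of $\Sigma$ by Theorem \ref{bounded}.

On a branch with $\varphi(0)=\bar y$, we have $\kappa_i=1$ exactly when $\bar s_i=\bar z_i=0$. If there is no such index, then $L_1=0$ and $\Pi_1=0$. In that case \eqref{scaled} and the substitution are polynomial in $\lam=\tau^2$, and the implicit function theorem gives analyticity in $\lam$. If there is such an index, then $z_i=\tau\tilde z_i(\tau)$ with $\tilde z_i(0)>0$, so $\varphi'(0)\ne0$.
\end{proof}

It remains to decide when the limit solves the complementarity problem. We first show that every local minimizer traps the paths from an open set of starting points.

\begin{theorem}\label{trap}
Let $r=0$, let \eqref{qp} have a strictly feasible point, and let $x^*$ be a local minimizer. There is a nonempty open subset of $\FF_0$ from which every homotopy path converges to a KKT point with $f(\bar x)=f(x^*)$. In particular, for any matrix $A$, a solvable and strictly feasible LCP$(q,A)$ is solved from a nonempty open set of starting points.
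\end{theorem}
\begin{proof}
Choose $\delta>0$ so small that on the closed ball of radius $2\delta$ about $x^*$ the constraints inactive at $x^*$ hold, $f\ge f(x^*)$ at feasible points, and $f=f(x^*)$ at KKT points. The last condition can be met by Lemma \ref{identity}. Let $x=x^*+h\in\PP$ with $\|h\|=\delta$. Then $x^*+2h\in\PP$, and
\[
2h^t(Qx+c)=f(x^*+2h)-f(x^*)\ge0.
\]
The points $y^0\in\FF_0$ with $\|x^0-x^*\|<\delta/2$ and $e^ta<\delta^2/2$ form an open set. It is nonempty because strictly feasible points are dense in $\PP$. For such a $y^0$, suppose that a point of $\Sigma$ has $\|x-x^*\|=\delta$. Then $\lam<1$ and $x\in\PP$, and with $s^*=Bx^*+b$ we get from \eqref{eqs}
\[
\mu\delta^2/2<\mu h^t(x-x^0)=z^t(s-s^*)-h^t(Qx+c)\le\lam e^ta<\mu\delta^2/2.
\]
This is impossible. Thus $\|x-x^*\|<\delta$ on every homotopy path. Since $x$ is bounded and $\PP\ne\emptyset$, the path is bounded by Theorem \ref{bounded} and converges by Theorem \ref{main}. The choice of $\delta$ gives $f(\bar x)=f(x^*)$.
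\end{proof}

Cottle, Pang and Venkateswaran \cite{CPV} proved that $A$ is row sufficient if and only if, for every $q$, all KKT points of the associated program solve the LCP. A path may avoid a given KKT point, so for necessity we need a local minimizer that is not a solution. We find one in a $2\times2$ principal submatrix of a PPT, in the spirit of the test of Cottle and Guu \cite{CG}. A pair $(i,j)$ with $i\ne j$ is an \emph{obstruction} in $M=(m_{ij})$ if one of the following holds:
\begin{enumerate}
\item[(O1)] $m_{ii}<0$ and $m_{ij}>0$;
\item[(O2)] $m_{ii}=0$, $m_{ij}>0$ and $m_{ji}>0$;
\item[(O3)] $m_{ii}=m_{ji}=0$ and $m_{ij}\ne0$.
\end{enumerate}

\begin{lemma}\label{obstr}
Let $A$ be semimonotone or an $\mathbf S$-matrix. If no PPT of $A$ has an obstruction, then $A$ is row sufficient.
\end{lemma}
\begin{proof}
Call a matrix \emph{unobstructed} if none of its PPTs has an obstruction. This property passes to principal submatrices. We use Lemma \ref{ppt} throughout.

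\medskip
\noindent\textbf{Step 1: an unobstructed $\mathbf P_0$-matrix $A$ is row sufficient.} Suppose not. Consider the pairs $(N,v)$, where $N=(n_{ij})$ is a PPT of $A^t$ and the products $v_i(Nv)_i$ are nonpositive and not all zero. Choose one for which $v$ has the fewest nonzero entries. Split the support of $v$ into the set $\alpha$ where the product is negative and the set $\beta$ where $(Nv)_i=0$.

A pivot preserves the products. A pivot on a subset of $\alpha\cup\beta$ that meets $\beta$ would shrink the support. So the principal minors of $N$ on all such subsets vanish. Thus $n_{ii}=0$ and $n_{ij}n_{ji}=0$ for $i\in\beta$ and $j\in\alpha$. Since $N_{\alpha\alpha}$ is a $\mathbf P_0$-matrix, $(Nv)_\alpha\ne N_{\alpha\alpha}v_\alpha$. Hence $n_{ji}\ne0$ for some $j\in\alpha$ and $i\in\beta$, and then $n_{ij}=0$. By Lemma \ref{ppt}(ii), a PPT of $A$ satisfies (O3), a contradiction.

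\medskip
\noindent\textbf{Step 2: if $A$ is unobstructed and is not a $\mathbf P_0$-matrix, then some $u\ge0$ satisfies $A^tu\le0$ and $u^tAu<0$.} Choose a PPT $M$ and a set $\gamma$ with $\det M_{\gamma\gamma}<0$ and $|\gamma|$ as small as possible. The principal minor on any nonempty proper subset $\beta$ of $\gamma$ is zero. Indeed, it is not negative by minimality, and if it were positive, a pivot on $\beta$ would give a negative minor on $\gamma\setminus\beta$. If $|\gamma|\ge3$, any nonzero entry of $M_{\gamma\gamma}$ would therefore give (O3). Two cases remain.

If $\gamma=\{i\}$, then $m_{ii}<0$, and row $i$ is nonpositive because (O1) is excluded.

If $\gamma=\{i,j\}$, then $m_{ii}=m_{jj}=0$ and $m_{ij}m_{ji}>0$. Both factors are negative because (O2) is excluded. Suppose $m_{ik}>0$ for some $k$. Then $m_{ki}<0$, because (O2) and (O3) are excluded, so the minor on $\{i,k\}$ is positive. Let $M'$ be the PPT of $M$ on $\{i,k\}$. By Lemma \ref{ppt}(i), $m'_{kk}=0$ and the minor of $M'$ on $\{j,k\}$ is negative. Hence $m'_{kj}m'_{jk}>0$. Since $m_{ii}=0$, row $k$ of $M'$ is obtained by solving equation $i$ for variable $k$. This gives $m'_{kj}=-m_{ij}/m_{ik}>0$, so $(k,j)$ satisfies (O2) in $M'$, a contradiction. Thus row $i$ is nonpositive, and by symmetry so is row $j$.

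In both cases, all coefficients of the relation $\sum_{i\in\gamma}(\tilde w-M\tilde x)_i=0$ are nonnegative. For $i\in\gamma$ the coefficients of both $\tilde w_i$ and $\tilde x_i$ are positive. Undoing the exchange of variables in $w=Ax$, we obtain $u^tAx+g^tx=0$ for all $x$, with $u,g\ge0$ and $u^tg>0$. So $g=-A^tu$, and $u$ has the stated properties.

\medskip
\noindent\textbf{Step 3.} By Step 1 it suffices to show that the matrix $A$ of the lemma is a $\mathbf P_0$-matrix. Suppose not. If $x>0$ and $Ax>0$, the vector $u$ of Step 2 gives $0<u^tAx\le0$. So $A$ is not an $\mathbf S$-matrix and must be semimonotone.

Replace $A$ by a minimal principal submatrix that is not a $\mathbf P_0$-matrix. It is semimonotone, unobstructed and nonsingular, and its proper principal submatrices are row sufficient by Step 1. Take $u$ from Step 2 for this matrix. The principal submatrix on the support of $u$ is not row sufficient, so $u>0$. For small $\epsilon>0$, the vector $u'=u-\epsilon(A^t)^{-1}e$ is positive and $A^tu'<0$. This contradicts the semimonotonicity of $A^t$.
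\end{proof}

\begin{theorem}\label{class}
Consider the following statements for the data \eqref{data}.
\begin{enumerate}
\item[(i)] The matrix $A$ is row sufficient.
\item[(ii)] For every feasible $q$, every $r$ and every $y^0\in\FF_r$, every homotopy path converges and $\bar x$ solves LCP$(q,A)$.
\item[(iii)] For $r=0$ and every strictly feasible $q$, the starting points from which some homotopy path converges to a solution are dense in $\FF_0$.
\item[(iv)] For every strictly feasible $q$, every local minimizer of \eqref{qp} solves LCP$(q,A)$.
\end{enumerate}
For any $A$, each statement implies the next. If $A$ is semimonotone or an $\mathbf S$-matrix, all four are equivalent.
\end{theorem}
\begin{proof}
Assume (i). By Theorem \ref{main} the path converges to a KKT point $(x,z_1,z_2)$. We repeat the argument of \cite{CPV}. With $w=Ax+q$ and $v=x-z_2$, we have $A^tv=z_1-w$. Hence $v_i(A^tv)_i=-x_iw_i-z_{1i}z_{2i}\le0$ for all $i$, and row sufficiency gives $x^tw=0$. This proves (ii). Theorem \ref{exist} shows that (ii) implies (iii). Theorem \ref{trap} shows that (iii) implies (iv).

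Now let $A$ be semimonotone or an $\mathbf S$-matrix, and not row sufficient. By Lemma \ref{obstr} some PPT $M$ has an obstruction, which we number $(1,2)$. Statement (iv) is invariant under pivoting, so it suffices to refute it for $M$. For $\sigma\ge0$ and $\theta,\nu>0$ put
\[
x^*=(\sigma,\theta,0,\dots,0)^t,\qquad w^*=(0,1,\nu,\dots,\nu)^t,\qquad q=w^*-Mx^*.
\]
Then $f(x^*)=\theta>0$. Since $m_{12}\ne0$, the functions $x_1,w_1,x_3,\dots,x_n$ are affine coordinates on $R^n$. Near $x^*$, a point is feasible exactly when these coordinates are nonnegative, and strictly feasible when they are positive. So $q$ is strictly feasible. In these coordinates, at $x^*$,
\begin{equation}\label{partials}
\frac{\partial f}{\partial w_1}=\sigma+\frac{1+\theta m_{22}}{m_{12}},\qquad
\frac{\partial f}{\partial x_1}=\theta m_{21}-\frac{m_{11}(1+\theta m_{22})}{m_{12}}.
\end{equation}
For $k\ge3$, the derivative $\partial f/\partial x_k$ is $\nu$ plus a number independent of $\nu$. After choosing $\sigma$ and $\theta$, we take $\nu$ so large that these derivatives are positive.

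In cases (O1) and (O2), take $\sigma=0$ and $\theta$ small. All coordinates vanish at $x^*$ and all partial derivatives are positive. So $x^*$ is a local minimizer.

In case (O3), take $\theta=1$ and $\sigma>0$ so large that $\partial f/\partial w_1>0$. On the line $w_1=x_3=\dots=x_n=0$, both $x_2$ and $w_2$ are constant because $m_{11}=m_{21}=0$. So $f=\theta$ on this line. The derivatives with respect to $w_1,x_3,\dots,x_n$ are positive near $x^*$. Hence $f\ge\theta$ at nearby feasible points, and $x^*$ is again a local minimizer. In all cases (iv) fails.
\end{proof}

\subsection{Algorithm}
The path need not be followed all the way to $\lam=0$. The following scheme ends with a rounding step of the kind used by Ye \cite{Ye92} for linear programs. We assume that the optimal value is finite, as it is for every feasible LCP.

\medskip
\noindent\textbf{Step 0:} Choose any $x^0$, any $z^0>0$, and $r$ with $Bx^0+b+r>0$.

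\noindent\textbf{Step 1:} Follow a homotopy path until $\lam$ has been halved.

\noindent\textbf{Step 2:} Put $I=\{i:s_i\le z_i\}$ and test the linear system defining $K(I,I^c)$. If it is feasible, return one of its solutions. Otherwise go to Step 1.

\begin{theorem}\label{stop}
Let the optimal value be finite and $y^0\in\FF_r$. There are $\lam_*,C>0$ such that, for every $(y,\lam)\in\Sigma$ with $\lam<\lam_*$, the set $K(I,I^c)$ of Step 2 contains a point within distance $C\sqrt\lam$ of $y$. Hence the scheme returns an exact KKT point after finitely many rounds. For a row sufficient LCP this point gives a solution.
\end{theorem}
\begin{proof}
Since $\Sigma$ is bounded, \eqref{eqs} and \eqref{split} show that the residual of $y$ for $K(I,I^c)$ is $O(\sqrt\lam)$, uniformly for $\lam\le1/2$. By Lemma \ref{hof}(ii), the residual of each infeasible system has a positive lower bound. There are finitely many sets $I$, so $K(I,I^c)\ne\emptyset$ for small $\lam$. Lemma \ref{hof}(i) gives the distance bound. The path reaches arbitrarily small $\lam$ by Theorem \ref{main}. The last assertion follows as in the proof of Theorem \ref{class}.
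\end{proof}

\section{Numerical Examples}
All examples use the data \eqref{data} and are worked out exactly.

\begin{examp}\label{exfalse}
Let $q=(-1,1)^t$, and let $A$ be either of the matrices
\[
\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad\begin{bmatrix}-1&1\\1&1\end{bmatrix}.
\]
The first is a $\mathbf P_0$-matrix and the second is nondegenerate. In both cases $(1,3)^t$ is strictly feasible, and every feasible point has $x_2\ge1$ and $w_2\ge1$. So there is no solution, contrary to \cite[Theorems 3.7 and 3.9]{DDJ}.

Solvability does not remove the difficulty. Take $A=\left[\begin{smallmatrix}-1&2\\3&-1\end{smallmatrix}\right]$, the matrix of the first example in \cite{DDJ}, and $q=(-1,3/2)^t$. Then $(0,3/2)^t$ is a solution. At $x^*=(0,1/2)^t$ the derivatives \eqref{partials} are $1/4$ and $7/4$, so $x^*$ is a local minimizer. By Theorem \ref{trap}, an open set of starting points leads to $\bar x^t\bar w=1/2$.
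\end{examp}

\begin{examp}
Let $A=\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$ and $q=(0,-1)^t$. The matrix is row sufficient but not sufficient. There is no strictly feasible point, since $w_1=0$ identically. The solution set
\[
\{x\ge0:x_1+x_2=1\}\cup\{x:x_1\ge1,\ x_2=0\}
\]
is unbounded and nonconvex. The hypotheses of \cite{DDJ} and \cite{SW} fail. By Theorem \ref{class}, every homotopy path of \eqref{hom} converges to a solution.
\end{examp}

\begin{examp}\label{exdiv}
Let $A=\left[\begin{smallmatrix}0&-1\\0&1\end{smallmatrix}\right]$ and $q=0$. The feasible set is the ray $x_1\ge0$, $x_2=0$, and all its points are solutions. By Theorem \ref{main}, every homotopy path of \eqref{hom} converges to one of them. For the homotopy \eqref{direct} we have $x_2(x_2+\mu(x_2-x_2^0))=\lam a_2$, so $x_2\sim\sqrt{a_2\lam}$. The condition $w_1>0$ then gives $x_1>x_1^0+x_2/\mu\to\infty$. Thus Theorem \ref{bounded} has no analogue for \eqref{direct}.
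\end{examp}

\begin{examp}\label{exhalf}
Let $n=1$, $A=1$, $q=0$ and $r=0$. On $\Sigma$ we have $2x^2+\mu x(x-x^0)=\lam(a_1+a_2)$. So $x\sim\sqrt{\lam(a_1+a_2)/2}$ for every starting point, and the exponent $1/2$ cannot be improved.
\end{examp}

\begin{examp}\label{exslow}
Let $n\ge3$ and $r=0$. Define $A$ and $q$ by
\[
w_1=w_2=x_2,\qquad w_i=x_1+i\quad(3\le i\le n).
\]
Put $\sigma=3+\dots+n$, and define real numbers $\gamma_i$ by the partial fraction expansion
\[
g(u):=\frac{u^{n-1}}{(u+3)\cdots(u+n)}=u-\sigma+\sum_{i=3}^n\frac{\gamma_i}{u+i}.
\]
Write $a_i$ for the weight of $x_i\ge0$ and $a_i'$ for that of $w_i\ge0$. Take $x^0=(\sigma,1,\dots,1)^t$. Choose $z^0>0$ so that $a_1=3$, $a_2=a_1'=a_2'=1$, and $a_i-a_i'=\gamma_i$ for $i\ge3$. These weights are resonant. Eliminating $z$ from \eqref{eqs} gives
\begin{align*}
x_2+\sum_{i\ge3}x_i+\mu(x_1-\sigma)&=\frac{3\lam}{x_1}+\lam\sum_{i\ge3}\frac{a_i'}{x_1+i},\\
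x_1+2x_2+\mu(x_2-1)&=\frac{3\lam}{x_2},\\
x_1+i+\mu(x_i-1)&=\frac{\lam a_i}{x_i}\qquad(i\ge3).
\end{align*}
Let $\lam\to0$ in $\Sigma$, which is bounded. The third equation gives $x_i=\lam a_i/(x_1+i)+O(\lam^2)$. The first two then become
\[
x_1x_2+\lam x_1g(x_1)+O(\lam^2)=3\lam,\qquad x_1x_2+2x_2^2+O(\lam x_2)=3\lam.
\]
Put $\nu=x_1+2x_2$. The second relation shows that $\nu/\sqrt\lam$ is bounded away from $0$ and that $x_2\sim3\lam/\nu$. Subtracting the relations and dividing by $\lam$ gives
\[
x_1g(x_1)=(18+o(1))\lam/\nu^2+O(\lam/\nu).
\]
If $x_1$ stayed away from $0$ along a sequence, the right side would tend to $0$ and the left side would not. So $x_1\to0$, $\nu\to0$ and $\nu^2x_1g(x_1)\sim18\lam$. It follows that $\lam/\nu^2\to0$, so $x_2/\nu\to0$ and $\nu\sim x_1$. Since $g(u)\sim2u^{n-1}/n!$ as $u\to0$, we conclude that
\[
x_1\sim(9\,n!\,\lam)^{1/(n+2)}.
\]
The path converges to the solution $\bar x=0$ with exponent $1/(n+2)$. So no positive exponent independent of $n$ is valid for all starting points, even for the original homotopy of \cite{DDJ}.
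\end{examp}

\section{Conclusion}
A finite optimal value is enough for the KKT homotopy of a quadratic program to have a bounded zero set and convergent paths. This covers every feasible linear complementarity problem. For almost every starting point the end of the path is analytic in $\sqrt\lam$, however degenerate the problem is. Among semimonotone matrices and $\mathbf S$-matrices, the limit is guaranteed to be a solution exactly for the row sufficient ones. The constants in our estimates depend on the data and the starting point, and we make no claim about the number of arithmetic operations needed to trace the path.

\begin{thebibliography}{99}
\bibitem{BM} S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
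\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.} 32 (1978), 887--899.
\bibitem{CG} R. W. Cottle and S.-M. Guu. Two characterizations of sufficient matrices. \emph{Linear Algebra Appl.} 170 (1992), 65--74.
\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{CPV} R. W. Cottle, J.-S. Pang and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. \emph{Linear Algebra Appl.} 114/115 (1989), 231--249.
\bibitem{DDJ} A. Dutta, A. K. Das and R. Jana. Bounded homotopy path approach to find the solution of linear complementarity problems. arXiv:2108.06497, 2021. Our references are to this text. See also A. Dutta and A. K. Das, \emph{Opsearch} (2024), 352--372, doi:10.1007/s12597-023-00687-4.
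\bibitem{ES} B. C. Eaves and R. Saigal. Homotopies for computation of fixed points on unbounded regions. \emph{Math. Program.} 3 (1972), 225--237.
\bibitem{FLY} G. Feng, Z. Lin and B. Yu. Existence of an interior pathway to a Karush-Kuhn-Tucker point of a nonconvex programming problem. \emph{Nonlinear Anal.} 32 (1998), 761--768.
\bibitem{HHY} G. Haeser, O. Hinder and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. \emph{Math. Program.} 186 (2021), 257--288. arXiv:1707.07327.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{KMNY} M. Kojima, N. Megiddo, T. Noma and A. Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Springer, 1991.
\bibitem{LT} Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.} 2 (1992), 43--54.
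\bibitem{MTY} S. Mizuno, M. J. Todd and Y. Ye. A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. \emph{Math. Oper. Res.} 20 (1995), 135--162.
\bibitem{SW} J. Stoer and M. Wechs. Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. \emph{Math. Program.} 83 (1998), 407--423.
\bibitem{V} H. V\"aliaho. $P_*$-matrices are just sufficient. \emph{Linear Algebra Appl.} 239 (1996), 103--108.
\bibitem{XYF} Q. Xu, B. Yu and G. Feng. Homotopy methods for solving variational inequalities in unbounded sets. \emph{J. Global Optim.} 31 (2005), 121--131.
\bibitem{Ye92} Y. Ye. On the finite convergence of interior-point algorithms for linear programming. \emph{Math. Program.} 57 (1992), 325--335.
\bibitem{Ye93} Y. Ye. A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem. \emph{Math. Oper. Res.} 18 (1993), 334--345.
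\bibitem{ZL} Y.-B. Zhao and D. Li. On a new homotopy continuation trajectory for nonlinear complementarity problems. \emph{Math. Oper. Res.} 26 (2001), 119--146.
\end{thebibliography}
\end{document}
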